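# Optimal Trade-offs between Seeds, Observations and Time for Threshold Activation under External Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Threshold Activation Problem (TAP) asks for the fewest seeds whose expected activation reaches a threshold $T$. We study it when users are also activated from outside the network, according to an arbitrary distribution.

Suppose first that the internal model is a known reachability model and that the external influence has been observed $s$ times. Let $0<\alpha\le 1/e$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. To reach, in expectation, a $1-\alpha$ fraction of the best activation for a given budget, a polynomial-time algorithm must enlarge that budget by a factor
$$\Theta\Big(\ln\frac1\alpha+\frac1{\alpha(s+1)}\Big),$$
and this factor suffices, whatever the size of the network or the budget. The optimal factor is exactly $1/(e\alpha)$ for $s=0$, and exactly $\ln(1/\alpha)$ once $s+1\ge1/\alpha$. For triggering models with $n$ nodes and $m$ edges, the optimal order is attained in time $\tilde O((n+m)/\alpha)$.

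If, in a triggering model, the external influence can be sampled node by node, we solve TAP in the same time, with activation $(1-\alpha)T$ and ratio $(1+\varepsilon)\ln(1/\alpha)+O(1)$. This assumes $\alpha\ge1/n$ and an optimum of at least two seeds. On sparse networks the time is optimal, up to logarithmic factors, among algorithms that access the model by sampling.

## I. Introduction

A viral marketing campaign often has a fixed target and a flexible budget. The *threshold activation problem* (TAP) models this situation: find a smallest seed set whose expected activation is at least $T$. We write $OPT$ for the size of such a set.

Kuhnle, Pan, Alim and Thai [1] observed that many activations come from outside the network. They posed TAP for the triggering model [2] combined with an *arbitrary* distribution of externally activated sets. Their algorithm STAB draws $\Theta(\alpha^{-2}\log n)$ samples of the external influence and returns a set $A$ in time $\tilde O(\alpha^{-2}(n+m)|A|)$. Under a cost-effectivity assumption, its stated guarantee is activation $(1-2\alpha)T$ with ratio $1+4\alpha T+\log T$.

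Accuracy is thus paid for with seeds, observations and time. Observations are the scarcest of the three. A known internal model can be simulated at will, but each sample of the external influence is a real event, such as an earlier product launch. The distribution has $2^n-1$ free parameters, and the usual union bound over seed sets of size $k$ asks for at least $\alpha^{-2}k\log n$ samples.

This paper determines the price in each resource.

- **Seeds and observations.** For reachability models with $s$ observations, the optimal polynomial-time bicriteria ratio is $\Theta(\ln(1/\alpha)+1/(\alpha(s+1)))$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We find the exact constant at both ends (Theorem 1). In particular, $\lceil1/\alpha\rceil-1$ observations give the same worst-case ratio as full knowledge. These guarantees concern the choice of seeds for a given budget, and hold in expectation.
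- **Time.** For triggering models the optimal order is attained in time $\tilde O((n+m)/\alpha)$ (Theorem 3). If the external influence can be sampled locally, $OPT\ge2$ and $\alpha\ge1/n$, the same time suffices to find the budget as well (Theorem 4). The dependence on $1/\alpha$ is linear, where direct Monte Carlo estimation is quadratic. Sampling algorithms cannot do better on sparse networks, up to logarithmic factors (Proposition 1).
- **The role of reachability.** For general submodular threshold models, no fixed number of observations improves on a ratio of order $1/\alpha$, even with unlimited computation (Proposition 2).

Section II introduces the models and the statistical lemma behind our results. Section III gives the algorithms and Section IV the lower bounds. Related work is discussed in Section V.

## II. Models of influence

The network is a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges. Put $W=n+m$.

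### A. Reachability and triggering models

A *reachability model*, called generalized reachability in [1], is a distribution over subgraphs of $G$. We assume that it can be sampled in polynomial time. The influence $\sigma(S)$ is the expected number of nodes reachable from $S$, including $S$ itself. For $1\le k\le n$, let $M_k=\max_{|S|\le k}\sigma(S)$. Note that $M_k\ge k$.

In a *triggering model* the nodes choose their sets of incoming edges independently. We assume that the choice at $v$ can be sampled in time $O(1+\deg^-(v))$, as in the independent cascade and linear threshold models. We keep the two classes separate because our fast algorithms use this independence.

Let $R$ be the set of nodes that reach a uniformly random node in a random subgraph. This is the *reverse reachable set* of Borgs et al. [4]. For a function $\varphi$ of $R$, write $\langle\varphi\rangle=n\,\mathbb E\,\varphi(R)$. Let $I_S(R)$ be the indicator of $R\cap S\neq\emptyset$. Then $\sigma(S)=\langle I_S\rangle$.

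### B. External influence

External influence is a distribution $D$ of sets $X\subseteq V$, independent of the random subgraph. Define
$$\Phi_D(S)=\mathbb E_{X\sim D}\,\sigma(S\cup X),\qquad \Delta_D(U\mid A)=\Phi_D(A\cup U)-\Phi_D(A).$$
The function $\Phi_D$ is monotone and submodular [1]. For the true distribution we write $\Phi=\Phi_D$ and $P_k=\max_{|O|\le k}\Phi(O)$, so that $P_k\ge M_k$. With $u(R)=\Pr[X\cap R=\emptyset]$, we have
$$\Phi(S)=\langle 1-u+uI_S\rangle,\qquad \Delta_D(U\mid A)=\langle u\,I_U(1-I_A)\rangle. \tag{1}$$

A distribution can be *sampled locally* if one can start a fresh sample $X$, and answer each query "is $v\in X$?", in constant time. Independent activation of the nodes is one example. Another is the uniform distribution on a stored list of arbitrary sets.

### C. Observed external influence

Let $X_1,\dots,X_s$ be independent samples from $D$. We add one fictitious observation $X_0=\emptyset$ and let $Q$ be uniform on the list $X_0,\dots,X_s$. The analogue of $u$ for $Q$ is
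$$\omega(R)=\frac{1+|\{1\le i\le s: X_i\cap R=\emptyset\}|}{s+1}.$$
Put $\chi=\langle (u-\omega)^2/\omega\rangle$.

**Lemma 1.** *For every fixed $R$, the expectation over the observations satisfies $\mathbb E[(u-\omega)^2/\omega]\le(1-u)/(s+1)$. Hence $\mathbb E\chi\le\Phi(\emptyset)/(s+1)$. Moreover, for all $\varepsilon>0$ and all $U,A\subseteq V$,*
$$|\Delta_D(U\mid A)-\Delta_Q(U\mid A)|\le\varepsilon\,\Delta_Q(U\mid A)+\frac{\chi}{4\varepsilon}. \tag{2}$$

*Proof.* The first claim is the classical calculation for the add-one estimator (see [7]). The count in $\omega$ is binomial with parameters $s$ and $u$, so $u\,\mathbb E[1/\omega]=1-(1-u)^{s+1}\le1$. Therefore
$$\mathbb E\frac{(u-\omega)^2}{\omega}=u^2\,\mathbb E\frac1\omega-2u+\frac{su+1}{s+1}\le\frac{1-u}{s+1}.$$
The second claim follows from $\langle1-u\rangle=\Phi(\emptyset)$. Finally, the AM–GM inequality gives
$$|u-\omega|\le\varepsilon\omega+\frac{(u-\omega)^2}{4\varepsilon\omega}. \tag{3}$$
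Multiply by $I_U(1-I_A)$ and apply $\langle\cdot\rangle$ to obtain (2). ∎

The single variable $\chi$ controls the marginal gains of all seed sets, so no union bound is needed. Its mean is a $1/(s+1)$ fraction, at most, of the activation that the external source supplies for free.

## III. Threshold Activation Problem

**Problem 1 (TAP).** Given $T\le n$, find a smallest set $S$ with $\Phi(S)\ge T$.

A solver must decide which nodes to seed and when to stop. We treat these tasks separately because their statistical costs differ. Stopping can require $\Omega(\alpha^{-2})$ observations. On a large edgeless network with $T=n/2+1$, for example, it requires deciding whether everyone is activated externally with probability $1/2$ or $1/2-2\alpha$. Choosing the nodes turns out to be much cheaper.

**Definition 1.** An *$(r,\alpha)$-rule with $s$ observations* receives the internal model, a budget $1\le k\le n$, and $s$ independent samples from $D$. It returns a random set $S$ with $|S|\le\lceil rk\rceil$ such that, for every $D$,
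$$\mathbb E\,\Phi(S)\ge(1-\alpha)P_k.$$
Let $\rho(\alpha,s)$ be the infimum of the values $r$ for which reachability models admit such a rule running in polynomial time.

If $k\ge OPT$, then $P_k\ge T$. Running a rule for $k=1,2,4,\dots,n$ therefore gives one list of seeds that serves all thresholds. For each $T$, a prefix of length $O(r\cdot OPT)$ has expected activation at least $(1-\alpha)T$.

**Theorem 1.** *Let $0<\alpha\le1/e$ and $s\ge0$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then, with absolute constants,*
$$\rho(\alpha,s)=\Theta\Big(\ln\frac1\alpha+\frac1{\alpha(s+1)}\Big).$$
*Moreover, $\rho(\alpha,0)=1/(e\alpha)$, and $\rho(\alpha,s)=\ln(1/\alpha)$ whenever $s+1\ge1/\alpha$.*

The upper bounds are unconditional. The lower bounds already hold when every edge is live with probability one. The proof is completed in Section IV.

### A. The exact ratios

Fix $r\ge1$ and $K=\lceil rk\rceil$. For $x\in\mathbb R_{\ge0}^V$ with $\sum_vx_v=K$, put $y(R)=\sum_{v\in R}x_v$. The algorithm has two steps.

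1. Approximately maximize the concave function $\Gamma(x)=\langle\omega(1-e^{-y})\rangle$.
2. Return the set $S$ obtained from $K$ independent draws from $x/K$.

The function $\Gamma$ is the Poisson rounding objective of Dughmi et al. [8], with the weights $\omega$.

**Theorem 2.** *For a reachability model and $\xi>0$, this algorithm can be run in time polynomial in $n,s,r,1/\xi$ so that:*

*(a) if $s=0$, then $P_k-\mathbb E\Phi(S)\le P_k/(er)+\xi$;*

*(b) for every $s$,*
$$P_k-\mathbb E\Phi(S)\le e^{-r}\big(P_k-\Phi(\emptyset)\big)+\frac{\Phi(\emptyset)}{s+1}+\xi.$$

*Proof.* The function $\Gamma$ and its first and second partial derivatives are bounded by $n$ in absolute value. Its gradient can be estimated to inverse polynomial accuracy by sampling $R$.

If some feasible $x'$ has $\nabla\Gamma(x)\cdot(x'-x)\ge\xi/4$, a short step toward $x'$ raises $\Gamma$ by an inverse polynomial amount. It suffices to examine the $n$ vertices of the simplex. So in polynomial time we find $x$ with $\nabla\Gamma(x)\cdot(x'-x)\le\xi/2$ for all feasible $x'$. We make the failure probability at most $\xi/(2n)$, which costs at most $\xi/2$ in expectation.

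Let $O$ attain $P_k$. Choosing a feasible $x'\ge r\mathbf 1_O$ gives
$$0\le \xi/2+\langle\omega e^{-y}(y-rI_O)\rangle. \tag{4}$$
The draws miss $R$ with probability $(1-y/K)^K\le e^{-y}$. By (1), conditionally on the observations and on $x$,
$$P_k-\mathbb E\Phi(S)\le\langle u(I_O-1+e^{-y})\rangle. \tag{5}$$

(a) Here $\omega\equiv1$. Add $1/r$ times (4) to (5), and bound the integrand for each $R$. If $I_O=1$, it equals
$$(u-1)e^{-y}+\frac{ye^{-y}}r\le\frac1{er}.$$
If $I_O=0$, then since $1-e^{-y}\ge ye^{-y}/r$, it satisfies
$$\frac{ye^{-y}}r-u(1-e^{-y})\le(1-u)\frac{ye^{-y}}r\le\frac{1-u}{er}.$$
In both cases it is at most $(1-u+uI_O)/(er)$. Now apply (1).

(b) Add (4) to (5). Put $t=u/\omega-1$, so that $\omega t^2=(u-\omega)^2/\omega$. We claim that the integrand is at most $e^{-r}uI_O+\omega t^2$ for every $y\ge0$.

If $I_O=0$, the integrand is $\omega ye^{-y}-u(1-e^{-y})$. This is nonpositive when $t\ge0$. When $t<0$, its maximum is at $y=-t$ and equals $\omega(e^t-1-t)\le\omega t^2/2$.

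If $I_O=1$, the integrand is $\omega e^{-y}(1+t+y-r)$. When $t\le r$, its maximum is $\omega e^{t-r}$, attained at $y=r-t$. Taylor's theorem gives $e^t\le1+t+e^rt^2/2$, so the maximum is at most $e^{-r}u+\omega t^2/2$. When $t>r\ge1$, the maximum is at $y=0$ and equals $\omega(1+t-r)\le\omega t^2$.

This proves the claim. The conditional loss is thus at most $e^{-r}\langle uI_O\rangle+\chi+\xi/2$. Since $\langle uI_O\rangle=P_k-\Phi(\emptyset)$, Lemma 1 finishes the proof. ∎

### B. Scalable selection of seeds

From now on, $0<\varepsilon\le1/32$ is a fixed constant. The notation $\tilde O$ hides its effect, together with polylogarithmic factors in $n$, the inverse accuracy and the inverse failure probability.

Our algorithms are built from one procedure, which is constructed in Section III-D.

**Lemma 2.** *Consider a triggering model and a distribution $Q$ that can be sampled locally. Given $A\subseteq V$, $1\le k\le n$ and $\beta,\delta\in(0,1)$, a procedure $\mathrm{Extend}_Q(A,k)$ runs in time $\tilde O(W/\beta)$ and returns a set $U$ with $|U|\le(1+\varepsilon)k$. With probability at least $1-\delta$, the following hold for all $O$ with $|O|\le k$.*

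1. $\Delta_Q(U\mid A)\ge(1-1/e-2\varepsilon)\,\Delta_Q(O\mid A)-\beta M_k$.
2. $\Delta_Q(O\mid A\cup U)\le\dfrac{2|O|}k\,\Delta_Q(U\mid A)+\beta M_k$.
3. *If $k=1$, the procedure also returns a number $Z\ge0$ with $|Z-\lambda|\le\varepsilon\lambda+\beta M_1$, where $\lambda=\max_v\Delta_Q(\{v\}\mid A)$.*

*For a general reachability model, the same guarantees can be achieved in polynomial time.*

A *round* replaces $A$ by $A\cup\mathrm{Extend}_Q(A,k)$, where $Q$ is the distribution of Section II-C. Define the deficit $d(A)=\max\{0,P_k-\Phi(A)\}$, and put $c=1/e+4\varepsilon\le1/2$.

**Lemma 3.** *After $L$ successful rounds, from any starting set,*
$$d(A)\le c^LP_k+2\beta P_k+\chi/\varepsilon.$$
*If the rounds use $D$ in place of $Q$, the last term can be omitted.*

*Proof.* Let $O$ attain $P_k$, so that $\Delta_D(O\mid A)\ge d(A)$. Put $\chi'=\chi/(4\varepsilon)$. By (2),
$$\Delta_Q(O\mid A)\ge\frac{d(A)-\chi'}{1+\varepsilon},\qquad \Delta_D(U\mid A)\ge(1-\varepsilon)\Delta_Q(U\mid A)-\chi'.$$
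Combining these with Lemma 2(1) gives $\Delta_D(U\mid A)\ge(1-c)\,d(A)-\beta P_k-2\chi'$. Hence
$$d(A\cup U)\le c\,d(A)+\beta P_k+2\chi'.$$
Iterate, using $c\le1/2$. When the rounds use $D$, inequality (2) is not needed. ∎

**Theorem 3.** *Let $0<\alpha\le1/e$. Triggering models admit $(r,\alpha)$-rules with $s$ observations and running time $\tilde O((n+m)/\alpha)$, where*

*(a) $r=O\big(\ln(1/\alpha)+1/(\alpha(s+1))\big)$ for every $s$;*

*(b) $r=(1+O(\varepsilon))\ln(1/\alpha)+O(1)$ if $s+1\ge4/(\varepsilon\alpha)$.*

*For general reachability models the same rules run in polynomial time.*

*Proof.* We may discard all but $\lceil4/(\varepsilon\alpha)\rceil$ observations. Storing the rest takes time $O(n/\alpha)$, after which $Q$ can be sampled locally. Write $P=P_k$, and let $O$ attain it.

For (b), run $L=\lceil\ln(4/\alpha)/\ln(1/c)\rceil$ rounds with $\beta=\alpha/8$ and total failure probability $\alpha/4$. By Lemmas 1 and 3, the expected deficit is at most $\alpha P$. At most $(1+\varepsilon)Lk$ seeds are used, and $\ln(1/c)=1-O(\varepsilon)$.

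For (a), set
$$\varepsilon=\frac1{32},\qquad\beta=\frac\alpha{90},\qquad t=\Big\lceil\frac{786}{\alpha(s+1)}\Big\rceil,\qquad K=tk.$$
If $K\ge n$, return $V$. Otherwise perform the following steps, with total failure probability $\alpha/3$.

1. Compute $A_0=\mathrm{Extend}(\emptyset,K)$ with no external influence.
2. Starting from $A_0$, run $\lceil\log_2(1/\beta)\rceil$ rounds to obtain $A_1$.
3. Return $S=A_1\cup U$, where $U=\mathrm{Extend}_Q(A_1,K)$.

The size and running time are as claimed. Suppose that all calls succeed and that $\Phi(S)<P$, so that also $\sigma(A_0)<P$.

*Step 1.* Lemma 2(1) gives $\sigma(A_0)\ge M_K/2$, so $M_K\le2P$. Lemma 2(2) then gives
$$\langle I_O(1-I_{A_0})\rangle=\sigma(A_0\cup O)-\sigma(A_0)\le 2P/t+2\beta P. \tag{6}$$

*Step 2.* Lemma 3 gives $d(A_1)\le3\beta P+32\chi$.

*Step 3.* Since $\Phi(S)<P$, we have $\Delta_D(U\mid A_1)\le d(A_1)$. Inequality (2) with parameter $1/2$ yields
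$$\Delta_Q(U\mid A_1)\le2d(A_1)+\chi\le6\beta P+65\chi.$$
By Lemma 2(2), $\Delta_Q(O\mid S)\le14\beta P+130\chi/t$.

Now use (3) with parameter $1$, together with $S\supseteq A_0$:
$$d(S)\le\Delta_D(O\mid S)\le2\Delta_Q(O\mid S)+\chi_0,\qquad \chi_0=\Big\langle I_O(1-I_{A_0})\frac{(u-\omega)^2}\omega\Big\rangle.$$
Thus, whenever all calls succeed,
$$d(S)\le28\beta P+260\chi/t+\chi_0\,\mathbf 1[A_0\text{ satisfies (6)}].$$

The set $A_0$ is independent of the observations. By Lemma 1, the last term therefore has mean at most $(2P/t+2\beta P)/(s+1)$. Altogether,
$$\mathbb E\,d(S)\le\Big(30\beta+\frac{262}{t(s+1)}+\frac\alpha3\Big)P\le\alpha P.\qquad∎$$

Step 1 leaves only about a $1/t$ share of the optimum exposed to errors in the observations. This is why the numbers of seeds and observations multiply in Theorem 1.

### C. Deciding when to stop

Estimating $\Phi(A)$ within $\alpha T$ by full simulations would bring back the factor $\alpha^{-2}$. We avoid it through a dichotomy. If some node has a large marginal gain, adding it compensates for a coarse estimate. If no node does, the next lemma shows that a fine estimate is cheap. It is proved in Section III-D.

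**Lemma 4.** *Consider a triggering model, and suppose that $D$ can be sampled locally. Suppose we are given $A$ and numbers $0<g\le\bar T$ such that $\Phi(A)\le\bar T$ and $\Delta_D(\{v\}\mid A)\le g$ for all $v$. Then $\Phi(A)$ can be estimated within $g/12$, with probability $1-\delta$, in time $\tilde O(W\bar T/g+\bar T^2/g^2)$.*

**Theorem 4.** *Consider TAP for a triggering model, with external influence that can be sampled locally and with $OPT\ge2$. Let $1/n\le\alpha\le1/e$ and $\eta>0$. In time $\tilde O((n+m)/\alpha)$ one can find a set $S$ such that, with probability at least $1-\eta$,*
$$\Phi(S)\ge(1-\alpha)T,\qquad |S|\le\big((1+O(\varepsilon))\ln(1/\alpha)+O(1)\big)\,OPT.$$

*Proof.* Put $L=\lceil\ln(4/\alpha)/\ln(1/c)\rceil$, $\bar T=8LT$ and $\tau=\alpha T/4$. For $i=0,1,\dots$, set $k=\min\{n,\lfloor(1+\varepsilon)^i\rfloor\}$ and do the following, ending at the latest when $k=n$.

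1. Build $A$ from $\emptyset$ by $L$ rounds that use $D$ and $\beta=\alpha/8$.
2. Call $\mathrm{Extend}_D(A,1)$ with $\beta=\alpha/4$, obtaining a node $v$ and a number $Z$. Set $g=2Z+2\tau$.
3. Estimate $\Phi(A)$ by Lemma 4. If the estimate is at least $(1-\alpha/2)T-g/12$, return $A\cup\{v\}$.

Divide the failure probability $\eta$ among the calls, and suppose that all succeed.

We first check the hypotheses of Lemma 4 for $k\le2\,OPT$. We have $|A|\le4L\cdot OPT\le8L(OPT-1)$. Every set of at most $OPT-1$ nodes has activation below $T$, so subadditivity gives $\Phi(A)\le\bar T$.

Let $\lambda=\max_w\Delta_D(\{w\}\mid A)$. Since $OPT\ge2$, we have $\lambda\le M_1<T$. Lemma 2 gives
$$\lambda\le g\le3\lambda+4\tau\le\bar T,\qquad \Delta_D(\{v\}\mid A)\ge\lambda/2-\tau.$$
So Lemma 4 applies. If step 3 returns a set, then
$$\Phi(A\cup\{v\})\ge\Big(1-\frac\alpha2\Big)T-\frac g6+\frac\lambda2-\tau\ge\Big(1-\frac\alpha2\Big)T-2\tau=(1-\alpha)T.$$

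The first value $k\ge OPT$ is at most $(1+\varepsilon)OPT$. For this value, Lemma 3 gives $\Phi(A)\ge(1-\alpha/2)T$, so step 3 returns. This proves the size bound.

Finally, $\bar T/g\le16L/\alpha$ and $1/\alpha\le n$. Each of the $O(\log n)$ iterations therefore takes time $\tilde O(W/\alpha)$. ∎

The shortfall can also be removed, with no cost-effectivity assumption.

**Corollary 1.** *In the setting of Theorem 4, suppose that $T\le(1-\gamma)n$ for a constant $\gamma>0$. With probability $1-\eta$, one can find $S$ with $\Phi(S)\ge T$ and $|S|=O(\log(2+T/OPT))\cdot OPT$ in time $\tilde O((n+m)\,T/OPT)$.*

*Proof.* We may assume $n\ge4$. If $\Phi(S)<T$, a uniformly random set of $t\le n$ nodes has expected marginal gain at least $t(n-\Phi(S))/n\ge\gamma t$.

Apply Theorem 4 with $\alpha=1/4,1/8,\dots$, until its output $S_\alpha$ satisfies $\alpha T\le|S_\alpha|+2$. If a value $\alpha<1/4$ is reached, then $|S_{2\alpha}|+2<2\alpha T$. Hence $\alpha>1/n$, and
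$$OPT\le|S_{2\alpha}|+\lceil2\alpha T/\gamma\rceil=O(\alpha T).$$
The bound $OPT=O(\alpha T)$ also holds for $\alpha=1/4$, since $OPT\le\lceil T\rceil$. Thus $1/\alpha=O(T/OPT)$ throughout.

For the final $\alpha$, put $t=\lceil4\alpha T/\gamma\rceil$. The stopping condition gives $t=O(OPT\log(1/\alpha))$. If $t\ge n$, return $V$.

Otherwise, subadditivity gives $M_t=O(T\log(1/\alpha))$. Add $\mathrm{Extend}_D(S_\alpha,t)$, with $\beta=\Theta(\alpha/\log(1/\alpha))$ small enough that $\beta M_t\le\alpha T$. If $\Phi(S_\alpha)<T$, Lemma 2(1) shows that the gain is at least $\gamma t/2-\alpha T\ge\alpha T$. ∎

### D. Sampling and estimation

A *trial* generates $R$ by a reverse breadth-first search, together with a fresh local sample $X$ of the external influence. Expanding a node $v$ costs $O(w(v))$, where $w(v)=1+\deg^-(v)$. Write $w(R)=\sum_{v\in R}w(v)$, so that $w(V)=W$.

*Proof of Lemma 2.* We use the random stopping seeds and the cost calculation of Zhang [6]. Draw $b=\lfloor\varepsilon k\rfloor$ nodes independently with probabilities $w(v)/W$, and call the resulting set $B$. Stop a trial as soon as it is about to expand a node of $A\cup B\cup X$.

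For a batch of $\theta$ trials, define $\hat\Delta(O\mid Y)$ as $n/\theta$ times the number of unstopped trials whose set $R$ meets $O$ and misses $Y$. Given $B$, its mean is $\Delta(O\mid Y):=\Delta_Q(O\mid A\cup B\cup Y)$. Choose $k$ nodes $U'$ greedily for $\hat\Delta(\cdot\mid\emptyset)$, and let $U=B\cup U'$. With bucket queues, this takes time linear in $n$ and the size of the batch.

*Accuracy.* Put $a=\beta M_k/3$. For fixed $O$ and $Y$, the Chernoff bound gives
$$\Pr\big[\,|\hat\Delta-\Delta|>\varepsilon\Delta+a\,\big]\le2\exp\Big(-\frac{\theta\varepsilon a}{3n}\Big). \tag{7}$$
The exponent is linear in $a$ because a constant relative error is allowed.

Call a batch *accurate* if the event in (7) occurs for none of the at most $(n+1)^{2k}$ pairs with $|O|,|Y|\le k$. The greedy guarantee [9], and the fact that greedy gains do not increase, give
$$\hat\Delta(U'\mid\emptyset)\ge(1-1/e)\,\hat\Delta(O\mid\emptyset),\qquad \hat\Delta(O\mid U')\le\frac{|O|}k\,\hat\Delta(U'\mid\emptyset).$$
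For an accurate batch it follows that
$$\Delta(U'\mid\emptyset)\ge(1-1/e-2\varepsilon)\Delta(O\mid\emptyset)-2a,\qquad \Delta(O\mid U')\le\frac{2|O|}k\Delta(U'\mid\emptyset)+3a.$$
We also have
$$\Delta_Q(U\mid A)=\Delta_Q(B\mid A)+\Delta(U'\mid\emptyset),\qquad \Delta_Q(O\mid A)\le\Delta_Q(B\mid A)+\Delta(O\mid\emptyset).$$
Together these give claims 1 and 2. If $k=1$, then $B=\emptyset$, and $Z=\max_v\hat\Delta(\{v\}\mid\emptyset)$ satisfies claim 3.

*Cost.* Let $v_1,v_2,\dots$ be the order of the full search, and let $\pi_i=\sum_{j\le i}w(v_j)/W$. Node $v_i$ is expanded only if $B$ misses $v_1,\dots,v_i$. Averaged over $B$, the expansion cost is at most
$$\sum_iw(v_i)(1-\pi_i)^b\le W\int_0^{w(R)/W}(1-z)^b\,dz=\frac W{b+1}\Big(1-\Big(1-\frac{w(R)}W\Big)^{b+1}\Big).$$
The last factor is the probability that $b+1\le k$ random nodes meet $R$. Its mean over $R$ is therefore at most $M_k/n$. A trial thus has expected cost $O(WM_k/(\varepsilon kn))$. This also covers its constant overhead, because $M_k\ge k$.

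*Batch size.* For a large constant $C$, put
$$\theta^*=\frac{Cnk\ln(2n/\delta)}{\varepsilon\beta M_k}.$$
The algorithm does not know $\theta^*$, so it runs batches of sizes $1,2,4,\dots$. The expected cost up to the first size $\theta\ge\theta^*$ is $O(W\ln(2n/\delta)/(\varepsilon^2\beta))$, a bound that does not involve $M_k$.

Allow twice this time, and run $\lceil\log_2(2/\delta)\rceil$ independent copies, each with its own $B$. Use the largest completed batch. By Markov's inequality, its size is at least $\theta^*$ with probability $1-\delta/2$. By (7) and a union bound, with probability $1-\delta/2$ all batches of size at least $\theta^*$ in all copies are accurate, whether or not they were completed.

For a general reachability model, sample a whole subgraph in each trial and use one batch of size $\lceil Cn\ln(2n/\delta)/(\varepsilon\beta)\rceil\ge\theta^*$. ∎

*Proof of Lemma 4.* Call a trial a *hit* if $R$ meets $A\cup X$, and a *miss* otherwise. Then $\Phi(A)=n\Pr[\text{hit}]$. Small marginal gains make expensive misses rare:
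$$n\,\mathbb E[w(R)\mathbf 1_{\rm miss}]=\sum_vw(v)\,\Delta_D(\{v\}\mid A)\le Wg. \tag{8}$$

We use a multilevel estimator in the sense of Giles [10]. Let $J=\lceil\log_2(\bar T/g)\rceil$ and $w_j=2^jWg/\bar T$. Let $E_j$ be the event that the trial is a hit or that $w(R)>w_j$. These events decrease with $j$, and $E_J$ is the event of a hit. Thus
$$\Phi(A)/n=p_0-\sum_{j=1}^Jp_j,\qquad p_0=\Pr[E_0],\quad p_j=\Pr[E_{j-1}\setminus E_j].$$
By (8), Markov's inequality and $\Phi(A)\le\bar T$, we have $p_j\le2^{1-j}\bar T/n$ for all $0\le j\le J$.

To sample level $j$, stop the search at a hit, or just before the expanded weight would exceed $w_j$. A hit then costs $O(1+w_j)$, and a miss costs $O(w(R))$. By (8), the expected cost is $O(2^j(1+w_0)\bar T/n)$.

Use $\lceil C(J+1)2^{-j}n\bar T/g^2\rceil$ independent trials at level $j$. The resulting estimate of $\Phi(A)$ is unbiased and has variance at most $2g^2/C$. Its expected cost is
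$$O\big((J+1)^2(1+w_0)\bar T^2/g^2+(J+1)W\big)=\tilde O(W\bar T/g+\bar T^2/g^2).$$
Abort a run that exceeds ten times this bound. For large $C$, a run finishes and is within $g/12$ with probability at least $4/5$. Take the median of $O(\log(1/\delta))$ runs, counting aborted runs as zero. ∎

## IV. Lower bounds

### A. Seeds and observations

**Theorem 5.** *Let $0<\alpha\le1/e$. Consider an $(r,\alpha)$-rule with $s$ observations for networks whose edges are always live.*

*(a) If $r\ge1$, then $r\ge1/(4e\alpha(s+1))$, regardless of running time.*

*(b) If the rule runs in polynomial time and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then $r\ge\ln(1/\alpha)$.*

*(c) Under the hypotheses of (b), if $s=0$, then $r\ge1/(e\alpha)$.*

*Proof.* (a) Take $n=2\lceil rk\rceil$ isolated nodes and a uniformly random $k$-set $O$. Let $X=V\setminus O$ with probability $1/(s+1)$, and $X=V$ otherwise. Then $P_k=n$.

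With probability at least $1/e$, all observations equal $V$. In that case $S$ is independent of $O$ and misses at least $k/2$ of its nodes in expectation. Hence $k/(2e(s+1))\le\alpha n$. Let $k\to\infty$.

(b) Dinur and Steurer [11] proved that, for every constant $c'<1$, it is NP-hard to approximate set cover on $N$ elements within $c'\ln N$. We use the following standard consequence (cf. [12]).

(∗) *Let $a>0$ and $0<p<1$ be constants with $a<\ln(1/p)$. Suppose a randomized polynomial-time algorithm, given $\kappa$ and a set system with a cover of size $\kappa$, selects at most $a\kappa+O(1)$ sets that leave an expected fraction at most $p$ uncovered. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

To see this, apply the algorithm $\lceil\ln(3N)/\ln(1/p)\rceil$ times to the uncovered elements. The result is a cover with probability at least $2/3$. Trying all $\kappa$, and using exhaustive search when $\kappa$ or $N$ is bounded, gives ratio $c'\ln N$ for some $c'<1$.

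Given a set system, create one node for each set and $h$ copies of each element. Join each set to all copies of its elements. For a seed set $S$, let $f$ be the fraction of elements not covered by the sets in $S$. Then $\sigma(S)\le(1-f)hN+|S|$. For any constant $\zeta>0$, a polynomial $h$ ensures $|S|\le\zeta hN$ for all outputs below.

Run the rule with $k=\kappa$ and no external influence. Since $P_k\ge hN$, we get $\mathbb Ef\le\alpha+\zeta$. If $r<\ln(1/\alpha)$, then (∗) applies for small $\zeta$, a contradiction.

(c) By (b), $r\ge1$. Run the rule on the same network with $k=\lceil\kappa/r\rceil$. It returns at most $\kappa+O(1)$ seeds.

For the analysis, fix a cover of size $\kappa$ and assign each element to one of its sets that contains it. Let $O$ consist of $k$ uniformly random members of the cover. Let $X_O$ contain the copies of all elements not assigned to $O$. Then $\sigma(O\cup X_O)\ge hN$.

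With no observations, the law of $S$ does not depend on the external influence. Each element is assigned to $O$ with probability $k/\kappa\ge1/r$. Applying the guarantee to the point mass at each $X_O$ and averaging gives
$$(1-\alpha)hN\le\mathbb E\,\sigma(S\cup X_O)\le\Big(1-\frac{\mathbb Ef}r+\zeta\Big)hN.$$
Thus $\mathbb Ef\le r(\alpha+\zeta)$. If $r<1/(e\alpha)$, then for small $\zeta$ this is a constant below $1/e$, and (∗) applies with $a=1$. ∎

*Proof of Theorem 1.* The lower bounds follow from Theorem 5, and the general upper bound is Theorem 3(a).

For $s=0$ and $r>1/(e\alpha)$, use Theorem 2(a) with $\xi=\alpha-1/(er)$, noting that $P_k\ge1$.

For $s+1\ge1/\alpha$ and $r>\ln(1/\alpha)$, use Theorem 2(b) with $\xi=\alpha(\alpha-e^{-r})$. If $P_k-\Phi(\emptyset)\le\alpha P_k$, every output is acceptable. Otherwise $P_k-\Phi(\emptyset)\ge\alpha$, and the loss is at most $\alpha(P_k-\Phi(\emptyset))+\alpha\Phi(\emptyset)=\alpha P_k$. ∎

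### B. Time

**Proposition 1.** *Let $\alpha\le1/8$, and let $r\ge1$ be an integer. Suppose an algorithm sees the triggering distributions only through samples. Suppose also that, whenever $OPT\ge2$, it returns with probability at least $2/3$ a set of at most $r\cdot OPT$ seeds with activation at least $(1-\alpha)T$. Then in the worst case it draws $\Omega(n/(r\alpha))$ triggering sets, even on independent cascade networks with $m<n$ and known external influence.*

*Proof.* Take $4r$ disjoint directed paths, each with an even number $\ell$ of nodes, and two isolated nodes. The first node of each path is always activated externally. Let $T=n=4r\ell+2$.

In the first model all edges are always live. Then $OPT=2$, and a correct output has at most $2r$ seeds.

In the second model, each path has one edge that fails with probability $8\alpha$. This edge is chosen uniformly among the first $\ell/2$ edges of the path. An unseeded path loses at least $4\alpha\ell$ nodes in expectation. With at most $2r$ seeds, the total loss is at least $8r\alpha\ell>\alpha T$. So a correct output has more than $2r$ seeds.

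Couple the executions on the two models. If at most $q$ triggering sets are drawn, the executions differ with probability at most $q\cdot(2/\ell)\cdot8\alpha$. This must be at least $1/3$, so $q\ge\ell/(48\alpha)$. ∎

### C. Beyond reachability

In a *submodular threshold model* [13], each node has a monotone submodular function of its active in-neighbors. It activates when this function reaches an independent uniform threshold in $[0,1]$.

**Proposition 2.** *For every fixed $s$, an $(r,\alpha)$-rule with $s$ observations for submodular threshold models has $\lceil r\rceil\ge1/(32\alpha)$, regardless of running time.*

*Proof.* Take $k=1$, $K=\lceil r\rceil$, $q=2K$ and $\ell=2(s+1)$. Consider *words* in $[q]^\ell$ and *signals* in $[\ell]\times[q]$. A word *matches* the signal $(i,a)$ if its $i$th letter is $a$.

For a set $Y$ of words and signals containing $z$ words, let $\phi(z)=\max\{0,1-z/q\}$, and define
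$$H(Y)=\begin{cases}\phi(z)&\text{if $Y$ has no signal,}\\ \phi(z)/q&\text{if $Y$ has exactly one signal and no word of $Y$ matches it,}\\0&\text{otherwise.}\end{cases}$$

We check that $1-H$ is monotone and submodular. As $Y$ grows, it can only move down this list of cases. If $z\ge q$, all gains are zero, so assume $z<q$.

- A new word gains $1/q$ in the first case. In the second it gains $\phi(z)/q$ if it matches the signal, and $1/q^2$ if not. In the third it gains zero.
- A new signal gains $(1-1/q)\phi(z)$ in the first case if it is unmatched, and $\phi(z)$ if it is matched. It gains $\phi(z)/q$ in the second case and zero in the third. Becoming matched requires an extra word, and $\phi(z+1)\le(1-1/q)\phi(z)$.

So all gains are nonnegative and do not increase as $Y$ grows.

Replace each signal by a block of $q$ nodes. Choose a uniformly random representative in each block, and count the signal as present when its representative is. Let $F$ be the resulting expectation of $1-H$. It is monotone and submodular, with $F(\emptyset)=0$.

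The network consists of the words, the blocks, and $N$ further nodes, each with activation function $F$. As $N\to\infty$, $\sigma/N$ tends to $F$, uniformly over sets containing at most $K$ of the further nodes.

Choose a secret word $o$ uniformly. Let $X$ be the block of $(i,o_i)$, with $i$ uniform in $[\ell]$. Seeding $o$ gives $F=1$ for every such $X$.

Now consider the output $S$ and a fresh $X$. With probability at least $1/2$, its coordinate $i$ was never observed. Given this, no word of $S$ matches $(i,o_i)$ with probability at least $1-K/q=1/2$. Given both events, $S$ turns on no other signal with probability at least $1/2$. When all three occur, $H\ge1/(2q)$.

Hence $\mathbb E\,F(S\cup X)\le1-1/(32K)$, which forces $\alpha\ge1/(32K)$. ∎

## V. Related work

Kempe et al. [2] introduced the triggering model and the greedy approach to influence maximization. Borgs et al. [4] introduced reverse influence sampling. Seddighin [5] and Zhang [6] recently obtained ratio $1-1/e-\varepsilon$ in nearly linear time for every budget, the latter in expected time $\tilde O((n+m)\varepsilon^{-3})$. Our procedure Extend is Zhang's sampler, which builds on the sentinel sets of Guo et al. [14], applied to marginal gains with mixed relative and additive error.

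For TAP, Goyal et al. [3] proved the logarithmic bicriteria guarantee of the greedy algorithm. Kuhnle et al. [1] added general external influence and sketch-based estimation. Han et al. [15] gave algorithms based on reverse sampling, including a logarithmic ratio for unit costs. The contribution of Corollary 1 is therefore its running time and its treatment of external influence.

Sadeh et al. [16] bounded the number of simulations for influence maximization by $O(k\tau\varepsilon^{-2}\log n)$, for independent models with $\tau$ diffusion steps. Spaeh et al. [17] gave efficient algorithms for general models and observed cascades. Karimi et al. [18] applied stochastic gradient methods to coverage objectives. These works sample the whole diffusion. Theorem 1 counts only observations of the external influence, and it allows arbitrary correlations there.

With no observations and no extra seeds, our selection problem is essentially the addition-robust problem that Dütting et al. [19] introduced for online maximization with small recourse. With unlimited computation they obtained the tight ratios $3/4$ for coverage functions and $2/3$ for submodular functions. Fu et al. [20] established a sharp barrier of $2-\sqrt2$ for efficient algorithms in that online setting. The case $r=1$ of Theorem 2(a) belongs to this line of work, and we do not claim it as new. Our contribution is the joint dependence on seeds and observations, together with the running times.

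## VI. Conclusion

For reachability models, extra seeds and observations of the external influence substitute for each other. Their product must be of order $1/\alpha$ until the set cover barrier $\ln(1/\alpha)$ is reached, and the size of the network plays no role. For triggering models the running time is also linear in $1/\alpha$, up to logarithmic factors.

Two questions remain open. One is the exact value of $\rho(\alpha,s)$ for intermediate $s$. The other is whether explicit edge probabilities allow faster algorithms, since Proposition 1 applies only to sampling access.
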